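# Frequent Episodes and Hidden Markov Models: A Short Proof of the Connection

Claude

*Autonomous unpublished manuscript*

**Abstract**—Laxman, Sastry, and Unnikrishnan attached a Hidden Markov Model to every serial episode and showed that, below a noise threshold, a more frequent episode gives the data a higher likelihood along the best state sequence. They proved this first for a common noise parameter and then for noise parameters fitted to the episodes, with a further argument for the converse in each case. This paper obtains all four statements from one short argument. The frequency of an episode and the likelihood of its model are both monotone functions of a single integer. The first function is a rounded quotient, and the second is handled by one differentiation that serves for both choices of noise parameter. No maximization over the noise parameter and no auxiliary models are needed.

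**Index Terms**—Temporal data mining, serial episodes, nonoverlapping occurrences, Hidden Markov Models, subsequences.

## 1 Introduction

A stream of events can be summarized by the patterns that recur in it, such as frequent episodes [1], or by a source that could have produced it, such as a Hidden Markov Model (HMM) [2]. Patterns are ranked by counting, and sources by likelihood.

Laxman, Sastry, and Unnikrishnan [3] found a setting in which the two rankings agree. They counted nonoverlapping occurrences and gave each episode an Episode Generating HMM (EGH). Their main result says that frequency orders the likelihoods of these models along most likely state sequences. It holds when the models share a noise parameter [3, Theorem 1] and when each model has its own parameter, fitted to the data [3, Theorem 3]. The connection is also treated in [4]. It has been applied to stream prediction [5] and extended to models for pairs of episodes [6].

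The proof in [3] is the simplest earlier one that we know. It is elementary, but it has several stages. After settling the case of a common parameter, it shows that the fitted parameter is the unique maximizer of a likelihood expression. It then compares two fitted models through a third, which combines the episode of one with the parameter of the other. The two converse statements are argued separately.

This paper replaces these stages by a single one. Under either choice of parameter, the log-likelihoods of the models lie on one curve that does not depend on the episode. The noise threshold is exactly the condition that this curve has positive slope. The theorem follows at full strength, together with an exact criterion for comparing episodes of equal frequency or of different sizes.

Several ingredients come from earlier work. The product formula for the probability of a state sequence, the integer on which the proof turns, and its relation to frequency are all from [3]. We prove again everything that we use. We describe this integer by repeating the episode periodically, an idea implicit in the single-automaton counting algorithm of [7] (see also [8]). An EGH then amounts to a periodic word sent through a random insertion channel of the kind used in [9]. The cancellation in our derivative is the classical envelope argument (see, e.g., [10]). Our contribution is to combine these ideas so that the other stages become unnecessary.

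Section 2 fixes the notation for episodes. Section 3 defines the models and proves the theorem. Section 4 draws some consequences, and Section 5 concludes.

## 2 Episodes and Their Frequencies

As in [3], only the order of the events matters. The data is therefore a word $\mathbf{o}=o_1\cdots o_T$, with $T\ge1$, over an alphabet of $M$ event types. An $N$-node *episode* $\alpha=(A_1\to\cdots\to A_N)$ is a list of $N\ge1$ event types, not necessarily distinct. An *occurrence* of $\alpha$ is a choice of positions $t_1<\cdots<t_N$ with $o_{t_i}=A_i$ for all $i$.

**Definition 1** ([3], [8]). *Two occurrences are **nonoverlapping** if one ends strictly before the other begins. The **frequency** $f_\alpha$ is the largest size of a set of pairwise nonoverlapping occurrences of $\alpha$ in $\mathbf{o}$.*

We write
$$\alpha^\infty=A_1\cdots A_N\,A_1\cdots A_N\cdots$$
for the infinite repetition of $\alpha$. A set $S\subseteq\{1,\ldots,T\}$ *matches* $\alpha$ if the symbols of $\mathbf{o}$ at the positions in $S$, read from left to right, spell a prefix of $\alpha^\infty$. The empty set always matches.

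For example, take $\mathbf{o}=ABACDBACBCAB$ and $\alpha=(A\to B\to C)$. The set $\{1,2,4,7,9,10,11,12\}$ spells $ABCABCAB$, so it matches. It consists of two nonoverlapping occurrences followed by an unfinished one.

## 3 The Episode-EGH Connection

Sections 3.1 and 3.2 recall the definitions of [3]. The whole proof is in Section 3.3.

### 3.1 Structure of the Models

**Definition 2.** *Let $\alpha=(A_1\to\cdots\to A_N)$ and $0\le\eta\le1$. The EGH $\Lambda(\alpha,\eta)$ has episode states $1,\ldots,N$ and noise states $N+1,\ldots,2N$.*

- *Episode state $i$ emits $A_i$. A noise state emits each symbol with probability $1/M$.*
- *For $1\le i\le N$, the chain moves from either of the states $i$ and $N+i$ to state $(i\bmod N)+1$ with probability $1-\eta$, and to state $N+i$ with probability $\eta$.*
- *The first state is $1$ with probability $1-\eta$ and $2N$ with probability $\eta$.*

For a state sequence $\mathbf{q}$ of length $T$, the joint probability $P(\mathbf{o},\mathbf{q}\mid\Lambda)$ is the product of the initial, transition, and emission probabilities along $\mathbf{q}$. A *most likely state sequence* is one that maximizes it.

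### 3.2 Two Choices of the Noise Parameter

Let $K_\alpha$ be the largest number of visits to episode states in a sequence $\mathbf{q}$ with $P(\mathbf{o},\mathbf{q}\mid\Lambda(\alpha,\eta))>0$. Here $\eta$ is any number in $(0,1)$, since its value does not affect which probabilities are positive.

**Definition 3.** *The model associated with $\alpha$ is $\Lambda_\alpha=\Lambda(\alpha,\eta_\alpha)$, where $\eta_\alpha$ is chosen by one of two rules.*

- *Under the **fixed rule**, $\eta_\alpha$ is a constant $\eta_0\in(0,1]$ shared by all episodes.*
- *Under the **fitted rule**, $\eta_\alpha=1-K_\alpha/T$ if this number is below $\frac{M}{M+1}$, and $\eta_\alpha=1$ otherwise.*

These are Definitions 3 and 5 of [3]. The fitted rule gives $\eta_\alpha=0$ when $K_\alpha=T$. We include this case, with the usual conventions $0^0=1$ and $0\log0=0$. The likelihood along a most likely state sequence is denoted by
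$$V_\alpha=\max_{\mathbf{q}}P(\mathbf{o},\mathbf{q}\mid\Lambda_\alpha).$$

### 3.3 Frequency Orders the Likelihoods

The next theorem gives Theorem 1 of [3] under the fixed rule and Theorem 3 of [3] under the fitted rule.

**Theorem 1.** *Let $\alpha$ and $\beta$ be $N$-node episodes whose models are chosen by the same rule of Definition 3, and suppose that $\eta_\alpha,\eta_\beta<\frac{M}{M+1}$. Then 1) $f_\alpha>f_\beta$ implies $V_\alpha>V_\beta$, and 2) $V_\alpha>V_\beta$ implies $f_\alpha\ge f_\beta$.*

**Proof.** At each step, the chain chooses between one episode state and one noise state. Its paths $\mathbf{q}$ therefore correspond to the subsets $S\subseteq\{1,\ldots,T\}$, where $S$ is the set of times spent in episode states. These states are visited in cyclic order starting from $1$, so
$$
P(\mathbf{o},\mathbf{q}\mid\Lambda(\alpha,\eta))=
\begin{cases}
(1-\eta)^{|S|}\,(\eta/M)^{T-|S|}&\text{if $S$ matches $\alpha$,}\\
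0&\text{otherwise.}
\end{cases}
\tag{1}
$$
Thus $K_\alpha$ is the length of the longest prefix of $\alpha^\infty$ that occurs in $\mathbf{o}$ as a subsequence. A set of $m$ nonoverlapping occurrences of $\alpha$ is the same thing as one occurrence of the prefix of length $mN$. Hence
$$f_\alpha=\lfloor K_\alpha/N\rfloor. \tag{2}$$

The condition $\eta<\frac{M}{M+1}$ says that $1-\eta>\eta/M$, in which case (1) is maximized by a largest matching set. So $\log V_\alpha=\ell(K_\alpha)$ and $\log V_\beta=\ell(K_\beta)$, where
$$\ell(x)=x\log\bigl(1-\eta(x)\bigr)+(T-x)\log\frac{\eta(x)}{M}, \tag{3}$$
with $\eta(x)=\eta_0$ under the fixed rule and $\eta(x)=1-x/T$ under the fitted rule.

The function $\ell$ is continuous on the closed interval between $K_\alpha$ and $K_\beta$. In its interior, $0<\eta(x)<\frac{M}{M+1}$ and
$$
\ell'(x)=\log\frac{1-\eta(x)}{\eta(x)/M}
+\eta'(x)\left[\frac{T-x}{\eta(x)}-\frac{x}{1-\eta(x)}\right]. \tag{4}
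$$
The first term is positive. The second is zero, because $\eta'=0$ under the fixed rule and the bracket is $T-T$ under the fitted rule. So $\ell$ is strictly increasing on the interval, and
$$V_\alpha>V_\beta\iff K_\alpha>K_\beta. \tag{5}$$
By (2), applied to both episodes, the right side of (5) follows from $f_\alpha>f_\beta$ and implies $f_\alpha\ge f_\beta$. □

**Remark 1.** The two proofs share (1) and (2), which correspond to equations (6) and (11) of [3]. The periodic word shortens the derivation of the latter to one sentence. After that point, the derivative (4) and the monotonicity of the floor function replace three parts of the original argument:

- the two integer estimates that complete the fixed-parameter theorem;
- the proof that the fitted parameter is a unique global maximizer, leading to equation (13) there;
- the two chains of inequalities through $\Lambda(\alpha,\eta_\beta)$ and $\Lambda(\beta,\eta_\alpha)$, in equations (15)-(17) there.

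The vanishing of the bracket in (4) is the stationarity equation from which [3] derives the fitted rule. We need only that identity, and never that the stationary point is a maximum. This also avoids a small slip. In [3], maximality is justified by the concavity of a constant multiple of $\eta^{T-K}(1-\eta)^K$ on $(0,1]$, which fails near zero when $T-K\ge2$. Its logarithm is concave, so the conclusion drawn there stands.

## 4 Consequences of the Proof

Nothing in this section is needed for Theorem 1.

### 4.1 Ties and Episodes of Different Sizes

The proof of (5) does not use the assumption that the episodes have the same size. So (5) holds for any two episodes whose models are chosen by the same rule and have noise parameters below $\frac{M}{M+1}$.

When the sizes and the frequencies are equal, (2) and (5) show that the episode with the larger remainder $K\bmod N$ has the larger likelihood. Equal remainders give equal likelihoods. When the sizes are $N_\alpha$ and $N_\beta$, the condition $N_\alpha f_\alpha\ge N_\beta(f_\beta+1)$ gives $K_\alpha>K_\beta$ and hence $V_\alpha>V_\beta$.

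### 4.2 Maximum-Likelihood Estimation

The full likelihood of a model is $P(\mathbf{o}\mid\Lambda)=\sum_{\mathbf{q}}P(\mathbf{o},\mathbf{q}\mid\Lambda)$. Assumption A1 of [3] is that, within the class of models considered, this sum and its largest term are maximized by the same models. With this assumption, we recover the remaining theorem of that paper.

**Theorem 2** ([3, Theorem 2]). *Fix $N$ and $0<\eta_0<\frac{M}{M+1}$. Under A1, every maximum-likelihood model among the $2N$-state EGHs with noise parameter $\eta_0$ is the model of a most frequent $N$-node episode.*

**Proof.** Let $\Lambda_\beta$ be such a model. By A1, $V_\beta\ge V_\alpha$ for every $N$-node episode $\alpha$. Part 1 of Theorem 1 then excludes $f_\alpha>f_\beta$. □

**Remark 2.** Assumption A1 cannot be dropped. Take $M=2$, $N=2$, $\eta_0=4/7$, and $\mathbf{o}=AAAABBBB$. By (1),
$$P(\mathbf{o}\mid\Lambda_\alpha)=(2/7)^8\sum_{S\text{ matches }\alpha}(3/2)^{|S|}.$$
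For $(A\to B)$, the sum is $1+4(3/2)+16(3/2)^2=43$. For $(A\to A)$ and $(B\to B)$, it is $(5/2)^4<40$. For $(B\to A)$, it is $7$. The maximum-likelihood model thus belongs to $(A\to B)$, which has frequency 1, although $(A\to A)$ has frequency 2.

### 4.3 The Noise Threshold

Under the fitted rule, (3) reads
$$\ell(x)=-T\,H\!\left(1-\eta,\frac{\eta}{M},\ldots,\frac{\eta}{M}\right),\qquad \eta=1-\frac{x}{T},$$
where $H$ is the Shannon entropy. The $M+1$ probabilities are those of the actions available to an EGH at each step: it can copy the next letter of $\alpha^\infty$ or insert one of the $M$ symbols. The threshold $\frac{M}{M+1}$ is the value of $\eta$ at which all these actions are equally likely. In this case, (4) is the familiar calculation showing that the $(M+1)$-ary entropy function of coding theory [11] increases up to that point.

The threshold hypothesis in Theorem 1 is needed under both rules. Under the fixed rule with $\eta_0\ge\frac{M}{M+1}$, the empty set maximizes (1), so all episodes have the same likelihood. For the fitted rule, take $M=2$, $\mathbf{o}=AAB$, $\alpha=(A)$, and $\beta=(B)$. Then $f_\alpha>f_\beta$, $\eta_\alpha=1/3$, and $\eta_\beta=1$, but $V_\alpha=2/27<1/8=V_\beta$.

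## 5 Conclusions

The connection of Laxman, Sastry, and Unnikrishnan rests on the length of the longest prefix of the repeated episode that occurs in the data. Dividing this length by the size of the episode and rounding down gives the frequency. Below the noise threshold, the likelihood along a most likely state sequence is a strictly increasing function of the same length. One derivative shows this for both fixed and fitted noise parameters, and both directions of both ordering theorems follow.
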